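\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[square,numbers,comma,sort&compress]{natbib}

\newtheorem{prop}{\indent{\sc Proposition}}
\newtheorem{lem}{\indent{\sc Lemma}}
\newtheorem{rmk}{\indent{\sc Remark}}
\newtheorem{thm}{\indent{\sc Theorem}}
\numberwithin{equation}{section}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Coordinatewise Adaptive MCMC: Langevin limits at the wrong temperature and escape from log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basak and Biswas derived a Langevin type limit for an adaptive Metropolis algorithm in which all coordinates share one scale, tuned by acceptances. We ask what happens when each coordinate tunes its own scale. Along a long ridge in the plane, the sampler converges to a Langevin diffusion for the power $\psi^\beta$ of the target marginal, where $-1<\beta<1$. The exponent is negative when their tuning constant $q$ is small. For strongly correlated Laplace targets it changes sign at exactly $q=1/(4\pi)$. Above this value the diffusion is stable, and below it the diffusion goes to infinity at linear speed. In dimension three or more no value of $q$ is safe: for every $q$ there is an analytic log-concave target from which the sampler escapes almost surely. The escape results also hold for the discrete chain, with constant gain and with the diminishing gain $1/\sqrt j$.
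\end{abstract}

\section{Introduction}

An Adaptive Markov Chain Monte Carlo (AMCMC) algorithm tunes its proposal while it runs. Every kernel that it uses preserves the target density $\psi\propto e^{-U}$ on $\mR^p$, but the choice of kernel depends on the past, so the process as a whole may fail to do so. Roberts and Rosenthal \cite{RR07} gave general conditions for convergence. Vihola \cite{Vihola} proved the stability of a single scale tuned by the acceptance rate, for regular targets with compact support or light tails.

Basak and Biswas \cite{BB} (see also \cite{BB2}) study such a scale in continuous time. They take proposals and adaptation steps of order $n^{-1/2}$, aim at the acceptance rate $1-q/\sqrt n$, and obtain the limit
\begin{equation}\label{common}
dX=-\tfrac12\theta^2\nabla U(X)\,dt+\theta\,dB,\qquad
d\theta=\theta\bigl(q-\kappa\theta|\nabla U(X)|\bigr)dt,\qquad \kappa=\frac1{\sqrt{2\pi}} .
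\end{equation}
Here $X$ is the Langevin diffusion for $\psi$ run with the clock $\int\theta^2dt$. If $\nabla U$ is bounded and Lipschitz, then $\theta$ is bounded below, and so $X$ is recurrent for every $q$. In their Remark 4 the authors note that the coordinates could be tuned separately, and they leave this variant aside. Separate scales are common in practice \cite{Haario,RR09}, and they destroy the time change.

In this paper we ask whether the limiting sampler, with one scale per coordinate, still follows its target. The answer is no. In two dimensions it moves along a ridge at the wrong temperature, and this temperature can be negative (Theorem \ref{temp}). For correlated Laplace targets there is an exact threshold between stability and escape to infinity (Theorem \ref{laplace}). In every dimension $p\ge3$ and for every $q$, the sampler escapes from some log-concave targets (Theorem \ref{multi}). These include targets with a bounded Lipschitz score, for which (\ref{common}) is recurrent.

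The closest earlier result that we know is due to {\L}atuszy\'nski, Roberts and Rosenthal \cite{LRR}. Besides conditions for the ergodicity of adaptive Metropolis-within-Gibbs samplers, they give an adaptive Gibbs sampler that is transient with positive probability. Its target has polynomial tails on a discrete staircase, and its selection probabilities are tilted outwards by design. In our examples the scan is uniform, the rule is acceptance tuning, the tails are exponential, and escape has probability one.

Several related effects are known. Rensmeyer and Niggemann \cite{RN} computed the one-dimensional bias of Langevin samplers with gradient-dependent steps. Leimkuhler, Lohmann and Whalley \cite{LLW} treat a common step size, driven by a moving average, as a time change and remove its bias by reweighting. Correlation between steps and gradients also underlies the examples of Reddi, Kale and Kumar \cite{RKK} for the Adam optimizer. In physics, transport caused by state-dependent diffusion is studied in \cite{Buttiker}, and motion against an applied force is called absolute negative mobility \cite{ERH}.

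The paper is organized as follows. Section \ref{defn} defines the algorithm. Section \ref{diff} gives its diffusion approximation and a criterion for escape. Section \ref{main} contains the two planar theorems, and Section \ref{coef} the estimates on which they rest. Section \ref{multsec} treats $p\ge3$. Section \ref{ex} gives examples, and Section \ref{concl} concludes.

\section{Definition of the coordinatewise algorithm}\label{defn}

Fix $q>0$ and a nondecreasing sequence of positive integers $(n_j)$ with $\sum_j1/n_j=\infty$. Let $\bfe_1,\dots,\bfe_p$ be the coordinate vectors.

\medskip\noindent\textbf{Algorithm 1:}
\begin{enumerate}
\item Choose $X_0\in\mR^p$ and scales $\theta_1,\dots,\theta_p>0$. Put $j=0$.
\item Draw $i$ uniformly from $\{1,\dots,p\}$, and draw $Z\sim N(0,1)$. Propose $X'=X_j+n_j^{-1/2}\theta_iZ\bfe_i$.
\item With probability $\alpha=\min\{1,\psi(X')/\psi(X_j)\}$ put $X_{j+1}=X'$ and $\xi=1$. Otherwise put $X_{j+1}=X_j$ and $\xi=0$.
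\item Multiply $\theta_i$ by $\exp\{n_j^{-1/2}(\xi-1+qn_j^{-1/2})\}$, and keep the other scales.
\item Increase $j$ by one and return to step 2.
\end{enumerate}
We place $X_j$ at time $t_j=\sum_{l<j}1/(pn_l)$. The choice $n_j\equiv n$ is the $n$th approximation of \cite{BB}, applied to one coordinate at a time. The choice $n_j=j+1$ gives the diminishing gain of their original algorithm, together with decreasing steps. Consecutive kernels then differ by $O(j^{-1/2})$ in total variation.

\section{Diffusion Approximation}\label{diff}

Write $g_i=\partial_iU$. For smooth $U$ and $n_j\equiv n$, an update of coordinate $i$ has, to leading order, mean displacement $-\theta_i^2g_i/(2n)$, variance $\theta_i^2/n$ and rejection probability $\kappa\theta_i|g_i|/\sqrt n$. These are the univariate computations of \cite[Section 5]{BB}, and they lead to the system
\begin{equation}\label{sde}
dX_i=-\tfrac12\theta_i^2g_i(X)\,dt+\theta_i\,dB_i,\qquad
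d\theta_i=\theta_i\bigl(q-\kappa\theta_i|g_i(X)|\bigr)dt,\qquad 1\le i\le p .
\end{equation}
Our statements about Algorithm 1 will be proved directly, without using convergence to (\ref{sde}).

Throughout, $U$ is continuous and is $C^1$ off finitely many hyperplanes, and its gradient has at most linear growth. Since $\theta_i(t)\le\theta_i(0)e^{qt}$, solutions do not explode. By the occupation time formula they spend no time on any given hyperplane. It\^o's formula therefore applies to $C^1$ functions whose second derivatives are locally bounded, and continuous off finitely many hyperplanes. If $\nabla U$ is Lipschitz, the solution is unique. Otherwise weak solutions are obtained by mollifying $U$, and our results hold for every weak solution.

Put
\[
h_i=\frac{q}{\kappa\theta_i},\qquad u_i=\frac1{h_i},\qquad \delta=\frac1{2\pi q}.
\]
In the proofs we use $2\pi q^2t$ as the time variable. The generator of $(X,h)$ is then $\cL=\sum_i\cL_i$, where
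\begin{equation}\label{gen}
\cL_i=\frac1{2h_i^2}\bigl(\partial_{ii}-g_i\partial_i\bigr)+\delta\bigl(|g_i|-h_i\bigr)\partial_{h_i}.
\end{equation}
Thus $h_i$ is a moving average of $|g_i|$, and small $q$ means fast adaptation. The letters $c,C$ denote positive constants that may change from line to line.

We say that $U$ has the \emph{escape property} if both of the following hold from every initial state.
\begin{enumerate}
\item Every solution of (\ref{sde}) satisfies $\liminf_{t\to\infty}|X_t|/t>0$ almost surely.
\item There is an $n_*$, depending only on $U$ and $q$, such that Algorithm 1 satisfies $\liminf_{j\to\infty}|X_j|/t_j>0$ almost surely whenever $\sup_jn_j\ge n_*$.
\end{enumerate}

We shall verify this property by comparison with a piecewise linear potential. Let $\cH$ be a finite set of nonzero vectors in $\{-1,0,1\}^p$, and call the hyperplanes $\{\ell\cdot x=0\}$, $\ell\in\cH$, the \emph{kinks}. Let $U_0$ be convex, and linear on each component of the complement of the kinks. Assume that $v=\nabla U_0$ satisfies $0<a\le|v_i|\le b$ for all $i$. Write $\cL^0=\sum_i\cL_i^0$ for the generator with $g=v$, and put
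\[
d_i(x)=\min\{|\ell\cdot x|:\ \ell\in\cH,\ \ell_i\ne0\}.
\]
We call $U$ \emph{$\gamma$-close} to $U_0$ if, for each $i$ and wherever the derivatives exist,
\[
|g_i|\le b+1,\qquad\mbox{and}\qquad |g_i-v_i|\le\gamma\ \mbox{ when } d_i>\gamma .
\]
A function $F(x,h)$ is \emph{admissible} if it is the sum of a function $F_0(x)$ and finitely many products $F_l(x)\phi_l(h_{i_l})$, $l\ge1$, with the following properties. Each $\phi_l$ is smooth, and each $F_l$ with $l\ge1$ is bounded. Each $F_l$ with $l\ge0$ is $C^1$ on $\mR^p$ and $C^3$ off the kinks, with bounded derivatives of orders one to three.

\begin{prop}\label{crit}
Suppose that an admissible $F$ satisfies $\cL^0F\ge c_0>0$ for all $x$ off the kinks and all $h\in[a,b]^p$. Then there is a $\gamma>0$ such that every $U$ that is $\gamma$-close to $U_0$ has the escape property.
\end{prop}
The proof is given in Section \ref{critproof}.

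\section{Main Theorems}\label{main}

In this section $p=2$, and we write $z=x_1-x_2$, $y=x_1+x_2$ and $\sigma=\sgn z$. Consider the potential
\begin{equation}\label{ridge}
U(x)=V(z)+W(\eps y).
\end{equation}
For small $\eps$ the target is a long ridge along the diagonal, and the marginal density of $\eps y$ is proportional to $e^{-W}$.

\begin{thm}\label{temp}
Let $V$ be even, convex and $C^1$ on $\mR\setminus\{0\}$, with $0<V'(z)\le C(1+z)$ for $z>0$. For each $q>0$ there are constants $\beta$ and $D>0$, depending only on $V$ and $q$, with the following property. Let $W'$ be Lipschitz, and solve (\ref{sde}) for the potential (\ref{ridge}), with initial values of $z$, $\eps y$ and $\theta_1=\theta_2$ that do not depend on $\eps$. Then, as $\eps\to0$, the process $Y^\eps_t=\eps y_{t/\eps^2}$ converges weakly to the solution of
\begin{equation}\label{limit}
dY=-\tfrac12\beta D\,W'(Y)\,dt+\sqrt D\,dB,
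\end{equation}
which is the Langevin diffusion for $e^{-\beta W}$. Moreover:
\begin{enumerate}
\item $-1<\beta<1$ for every $q$.
\item $\beta\to1$ as $q\to\infty$, and $\beta\to-1$ as $q\to0$.
\item If $V(z)=|z|$, then
\begin{equation}\label{betaL}
\beta=\frac{1-\lambda}{1+\lambda},\qquad\mbox{where }\lambda>0\mbox{ solves }\lambda^2+\lambda=\frac1{2\pi q}.
\end{equation}
In particular, $\beta$ has the sign of $q-1/(4\pi)$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof.}
We use the occupation measure method of Kurtz \cite{Kurtz}. Put $w=W'(\eps y)$ and $f=\eps w$, so that $g_1=V'+f$ and $g_2=-V'+f$. Define
\[
k=\frac{h_1-h_2}{2\eps},\qquad \rho^2=\frac{u_1^2+u_2^2}2,\qquad
\hat a=\frac{u_1^2-u_2^2}2=-\eps k\,u_1u_2(u_1+u_2).
\]
The spatial part of $\cL$ is
\begin{equation}\label{yz}
\rho^2\bigl(\partial_{yy}+\partial_{zz}-V'\partial_z-f\partial_y\bigr)+\hat a\bigl(2\partial_{yz}-V'\partial_y-f\partial_z\bigr),
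\end{equation}
and
\begin{equation}\label{keq}
\dot k=\delta\bigl(\sigma\sgn(w)\min\{|w|,|V'|/\eps\}-k\bigr),\qquad k_0=0 .
\end{equation}
On the slow time scale, $Y^\eps$ therefore has variance rate $2\rho^2$ and drift
\[
b^\eps=-\rho^2w+kV'u_1u_2(u_1+u_2).
\]
In the next displays, integrands are evaluated at the fast time $t/\eps^2$.

Fix $T$ and $M$, and let $T^\eps$ be the minimum of $T$ and the exit time of $Y^\eps$ from $[-M,M]$. Up to this time $w$ is bounded, and hence so is $k$. Put $\Xi=\rho^{12}+h_1^4+z^4$. In Section \ref{moments} we show that, for small $\eps$ and all $\eta\in(0,1]$,
\begin{equation}\label{mom}
E\int_0^{T^\eps}\Xi\,dt\le C,\qquad E\int_0^{T^\eps}\rho^2\one_{\{|z|\le\eta\}}\,dt\le C\eta .
\end{equation}
Since $(b^\eps)^2+\rho^4\le C(1+\Xi)$, the stopped processes $Y^\eps$ are tight. So are the occupation measures $\Gamma^\eps$ of $(t,z,h_1,k)$ up to time $T^\eps$.

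Along a subsequence, let the stopped process, $T^\eps$ and $\Gamma^\eps$ converge jointly to $Y$, $T'$ and $\one_{\{t<T'\}}dt\,\Gamma_t$. By (\ref{mom}), almost every $\Gamma_t$ integrates $h^{-12}+h^4+z^4$ and gives no mass to $\{z=0\}$.

Let $\phi\in C_c^\infty(\mR\times(0,\infty)\times\mR)$. By It\^o's formula, $\int_0^{t\wedge T^\eps}\cL\phi\,dt'$ is $O(\eps)$ in $L^2$. On the support of $\phi$ we have $h_2=h_1+O(\eps)$. Away from $z=0$, the input in (\ref{keq}) equals $\sigma w$ when $\eps$ is small. We pass to the limit for a countable dense set of functions $\phi$. For almost every $t<T'$ this gives $\Gamma_t(\cA_w\phi)=0$ for all $\phi$, where $w=W'(Y_t)$ and
\begin{equation}\label{Aw}
\cA_w=h^{-2}(\partial_{zz}-V'\partial_z)+\delta(|V'|-h)\partial_h+\delta(w\sigma-k)\partial_k .
\end{equation}

Lemma \ref{unique} below shows that there is at most one such measure $\mu_w$ for each $w$. The argument just given, with $W(Y)=Y$ and no stopping, shows that $\mu_1$ exists and is carried by $\{|k|\le1\}$. By uniqueness, $\mu_w$ is the image of $\mu_1$ under $k\mapsto wk$. Define
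\begin{equation}\label{beta}
\nu=\frac{h^{-2}\mu_1}{\mu_1(h^{-2})},\qquad D=2\mu_1(h^{-2}),\qquad \beta=1-2\nu(kuV'),\qquad\mbox{where }u=1/h .
\end{equation}
The averaged variance rate is $D$, and the averaged drift is
\[
\mu_w\bigl(-wh^{-2}+2kV'h^{-3}\bigr)=-\tfrac12\beta Dw .
\]
The first bound in (\ref{mom}) gives uniform integrability. Consequently the integrals
\[
\int_0^{t}\bigl(b^\eps+\tfrac12\beta DW'(Y^\eps)\bigr)dt'\qquad\mbox{and}\qquad\int_0^{t}(2\rho^2-D)\,dt'
\]
tend to zero in probability, uniformly in $t\le T^\eps$. For continuous semimartingales and a well-posed limit equation, convergence of these two stopped characteristics for all $T$ and $M$ implies weak convergence \cite[Theorem 7.4.1]{EK}. This proves (\ref{limit}), since a return to the original time unit only rescales $D$. Statements 1 to 3 are proved in Section \ref{betasec}. \qed

\medskip
Theorem \ref{temp} concerns times of order $\eps^{-2}$. For the Laplace target, the sign of $\beta$ also decides the behaviour as $t\to\infty$ with $\eps$ fixed.

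\begin{thm}\label{laplace}
Let $U_0(x)=|x_1-x_2|+\eps|x_1+x_2|$. For each $q\ne1/(4\pi)$ there is an $\eps_0>0$ such that the following holds for $0<\eps<\eps_0$.
\begin{enumerate}
\item If $q>1/(4\pi)$, every solution of (\ref{sde}) with $U=U_0$ satisfies $\sup_tEe^{c|X_t|}<\infty$ for some $c>0$.
\item If $q<1/(4\pi)$, then $U_0$ has the escape property. So has every $U$ that is $\gamma$-close to $U_0$, for some $\gamma>0$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof.}
The kinks are $\{z=0\}$ and $\{y=0\}$, and $a=1-\eps$, $b=1+\eps$. Let $\lambda$ and $\beta$ be as in (\ref{betaL}), so that $\lambda^2+\lambda=\delta$. Define
\[
A(z)=\frac2\delta\,\sigma\bigl(1-e^{-\lambda|z|}\bigr),\qquad
A_0(z)=(1+\beta)|z|+\frac2\delta e^{-\lambda|z|},\qquad
S(Y)=|Y|+e^{-|Y|}.
\]
The functions $A$ and $S'$ are $C^1$. So is $A_0$, because $1+\beta=2\lambda/\delta$. Off the origin,
\[
A''-\sigma A'-\delta A=-2\sigma,\qquad A_0''-\sigma A_0'=2e^{-\lambda|z|}-1-\beta,\qquad S''=1-|S'|=e^{-|Y|}.
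\]
Consider the admissible function
\[
F=\eps^{-1}S(\eps y)+\eps k\,S'(\eps y)A(z)+\eps A_0(z).
\]
For $h\in[1-2\eps,1+2\eps]^2$ we have $|k|\le2$, $\rho^2=1+O(\eps)$ and $\hat a=-2\eps k+O(\eps^2)$. Also $f=\eps\sgn y$ and $\dot k=\delta(\sigma\sgn y-k)$. By (\ref{yz}), and up to errors $O(\eps^2)$ that are uniform in $x$, the three terms of $F$ contribute to $\cL^0F$ the amounts
\[
\eps\bigl(S''-|S'|+2\sigma kS'\bigr),\qquad
\eps\bigl(-2\sigma kS'+2|S'|(1-e^{-\lambda|z|})\bigr),\qquad
\eps\bigl(2e^{-\lambda|z|}-1-\beta\bigr).
\]
Their sum gives
\begin{equation}\label{LF}
\cL^0F=\eps\bigl(-\beta+2e^{-\eps|y|-\lambda|z|}\bigr)+O(\eps^2).
\end{equation}
If $\beta<0$ and $\eps$ is small, then $\cL^0F\ge\eps|\beta|/2$, and Proposition \ref{crit} gives statement 2.

Suppose that $\beta>0$. Since $|g_i|\in[a,b]$, the vector $h$ remains in a deterministic compact set, and it lies in $[1-2\eps,1+2\eps]^2$ after a deterministic time. From then on $F\ge c|x|-C$, and $\cL^0F\le-\eps\beta/2$ for $x$ outside a bounded set. The gradient of $F$ in $x$ is bounded. For small $r>0$ it follows that $\cL^0e^{rF}\le C-ce^{rF}$, which proves statement 1. \qed

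\begin{rmk}
The reversal has a simple cause. Where $y>0$ and $z>0$, the first coordinate is pushed down with force $1+\eps$, and the second is pushed up with force $1-\eps$. Under fast adaptation $h_i$ is close to $|g_i|$, so the drift $-g_i/(2h_i^2)$ is close to $-1/(2g_i)$. The weaker force then produces the faster motion, and $y$ increases.
\end{rmk}

\section{Drift and diffusion coefficients}\label{coef}

We shall twice use the function $J_\eta(r)=\sqrt{\eta^2+r^2}-\sqrt{1+r^2}$, for $0<\eta\le1$. It satisfies
\begin{equation}\label{J}
|J_\eta|\le1,\qquad |J_\eta'|\le1,\qquad
\frac{\one_{\{|r|\le\eta\}}}{3\eta}-1\le J_\eta''\le\frac1\eta,\qquad |J_\eta'''|\le\frac C{\eta^2}.
\end{equation}

\subsection{Moment bounds}\label{moments}

We prove (\ref{mom}). On functions of $(z,h)$, the operator (\ref{yz}) acts as $\rho^2(\partial_{zz}-(V'+\tilde f)\partial_z)$, where $|\tilde f|\le|f|\le C\eps$. From $\dot u_i=\delta u_i(1-|g_i|u_i)$ and $(u_1^3+u_2^3)/2\ge\rho^3$ we obtain
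\[
\dot\rho\le\delta\rho-\delta(|V'|-|f|)_+\,\rho^2 .
\]
Take a nonnegative $C_c^2$ function that equals $1-z^2$ near $0$, and let $\chi$ be a small positive multiple of it. Then $\chi''-V'\chi'-11\delta|V'|\le-c$ for all $z\ne0$. For small $\eps$ and a small fixed $r>0$ this gives the first of the bounds
\begin{align*}
\cL(\rho^{11}+\rho^{10}\chi)&\le C-c\rho^{12},\\
\cL\cosh(rz)&\le\rho^2\bigl(C-c\cosh(rz)\bigr),\\
\cL(h_1^4+h_2^4)&\le C(1+z^4)-\delta(h_1^4+h_2^4).
\end{align*}
The second holds because $|V'|\ge V'(1)>0$ for $|z|\ge1$. The third follows from $4h^3(|g|-h)\le g^4-h^4$.

Now $z^4\le\rho^2z^8+\rho^{-2}\le\rho^2z^8+2h_1^2$. Hence the sum $H\ge0$ of the three functions on the left satisfies $\cL H\le C-c\,\Xi$. It\^o's formula gives the first bound in (\ref{mom}). By (\ref{J}),
\[
\cL J_\eta(z)\ge\rho^2\Bigl(\frac{\one_{\{|z|\le\eta\}}}{3\eta}-C(1+|z|)\Bigr),
\]
and the second bound follows from the first.

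\subsection{The fast variables}

\begin{lem}\label{unique}
For each $w$ there is at most one probability measure $\mu$ on $\mR\times(0,\infty)\times\mR$ such that $k$ is bounded on its support, $\mu(h^{-12}+h^4+z^4)<\infty$, $\mu(z=0)=0$, and $\mu(\cA_w\phi)=0$ for all $\phi\in C_c^\infty$. For this measure, $\nu=h^{-2}\mu/\mu(h^{-2})$ is an invariant law of the system
\begin{equation}\label{fast}
dz=-V'(z)\,d\tau+\sqrt2\,dB,\qquad du=\delta(h-|V'(z)|)\,d\tau,\qquad dk=\delta h^2(w\sigma-k)\,d\tau,
\end{equation}
where $u=1/h$.
\end{lem}

\noindent\textbf{Proof.}
The generator of (\ref{fast}) is $h^2\cA_w$, so $\nu$ is a stationary solution of its Fokker--Planck equation. In the coordinates $(z,\log h,k)$ the coefficients are $\nu$-integrable. The superposition principle \cite[Theorem 2.5]{Trevisan} states that a narrowly continuous, probability-valued solution of a Fokker--Planck equation with integrable Borel coefficients is the family of marginals of a solution of the martingale problem. System (\ref{fast}) has pathwise uniqueness, because $V'$ is monotone and the last two equations are ordinary differential equations driven by $z$. Therefore $\nu$ is invariant. Its $z$-marginal is the unique invariant law $\psi_V\propto e^{-V}$ of the first equation.

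Given two such laws $\nu$ and $\tilde\nu$, run the two stationary solutions with the same path $z$. Then $\frac{d}{d\tau}|u-\tilde u|=-\delta|h-\tilde h|$, and so $E\int_0^\infty|h-\tilde h|\,d\tau<\infty$. Both $h$ and $\tilde h$ have third moments, so the Cauchy--Schwarz inequality gives $E\int_0^T|h^2-\tilde h^2|\,d\tau=O(\sqrt T)$. We also have
\[
\frac d{d\tau}|k-\tilde k|\le-\delta h^2|k-\tilde k|+C|h^2-\tilde h^2| .
\]
Hence $T^{-1}E\int_0^T\bigl(|h-\tilde h|+h^2|k-\tilde k|\bigr)d\tau\to0$. Along a sequence of times, the difference of the two solutions therefore tends to zero in probability. Thus $\nu=\tilde\nu$, and $\nu$ determines $\mu$. \qed

\subsection{The inverse temperature $\beta$}\label{betasec}

Consider the stationary solution of (\ref{fast}) with $w=1$, for which $|k|\le1$. The drifts of $u^2$ and of $\log u$ have mean zero, so
\begin{equation}\label{ids}
\nu(u|V'|)=1,\qquad \nu(h^2)=\nu(h|V'|).
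\end{equation}
In particular $\|h\|_2\le\|V'\|_2$, where the norms are those of $L^2(\nu)$.

\medskip\noindent\emph{Statement 1.} By (\ref{ids}) we have $\nu(kuV')\le1$, with equality only if $k=\sigma$ almost surely. Equality is impossible, because $k$ is continuous in time and $z$ changes sign. Hence $\beta>-1$.

For the other bound, put $I_\tau=\delta\int_0^\tau h^2$, so that
\[
k_\tau=e^{-I_\tau}k_0+\int_0^\tau e^{-(I_\tau-I_r)}\sigma_r\,dI_r .
\]
Multiply this by $u_\tau V'(z_\tau)$ and take expectations. Since $V$ is even, reflecting $z$ after its first zero following a fixed time $r$ preserves its law. The reflection does not change $|z|$, $u$ or $I$. Paths with a zero in $[r,\tau]$ therefore contribute nothing to the term with index $r$, and the same applies with $r=0$ to the term containing $k_0$. Let $T_0$ be the first zero of $z$. The term containing $k_0$ is at most $E[u_\tau|V'(z_\tau)|;T_0>\tau]$ in absolute value, and this tends to zero as $\tau\to\infty$. By stationarity we obtain
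\begin{equation}\label{age}
\nu(kuV')=\int_0^\infty E\bigl[\delta h_0^2\,e^{-I_r}\,u_r|V'(z_r)|\,;\ T_0>r\bigr]dr>0 .
\end{equation}
Hence $\beta<1$.

\medskip\noindent\emph{Statement 2.} We have $d(ku)=\delta(h\sigma-k|V'|)\,d\tau$. The drift of $zku$ has mean zero, so
\[
\nu(kuV')=\delta\,\nu\bigl(|z|h-zk|V'|\bigr)\le2\delta\|z\|_2\|V'\|_2 .
\]
The last two norms depend only on $\psi_V$. Thus $\beta\to1$ as $\delta\to0$, that is, as $q\to\infty$.

Now let $\delta\to\infty$. For $\phi\in C_c^2(\mR\setminus\{0\})$ we have $|\phi''-V'\phi'|\le C|V'|$. Applying stationarity to $\phi(z)u$ and to $\phi(z)k$, and using (\ref{ids}), we get
\begin{equation}\label{two}
\nu\bigl(\phi\,(h-|V'|)\bigr)=O(1/\delta),\qquad \nu\bigl(\phi\,h^2(\sigma-k)\bigr)=O(1/\delta).
\end{equation}
Such functions $\phi$ are dense in $L^2(\psi_V)$, and $\|h\|_2$ is bounded. The first expression therefore tends to zero for $\phi=|V'|$ as well. By (\ref{ids}),
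\[
\|h-|V'|\,\|_2^2=\nu\bigl(|V'|(|V'|-h)\bigr)\to0 .
\]
So $u|V'|\to1$ in probability, and also in $L^1$ because its mean is one. The second estimate in (\ref{two}), used with $\sigma\phi\ge0$, now shows that $\sigma k\to1$ in probability. Hence $\nu(kuV')\to1$ and $\beta\to-1$.

\medskip\noindent\emph{Statement 3.} If $V=|z|$, then $h=1$ in stationarity, and (\ref{age}) equals $1-Ee^{-\delta T_0}$. Given $z_0$, the expectation of $e^{-\delta T_0}$ is $e^{-\lambda|z_0|}$, where $\lambda^2+\lambda=\delta$. Since $|z_0|$ is a standard exponential variable, $\nu(kuV')=\lambda/(1+\lambda)$. This gives (\ref{betaL}). Finally, $\lambda=1$ exactly when $\delta=2$, that is, when $q=1/(4\pi)$.

\subsection{Proof of Proposition \ref{crit}}\label{critproof}

We modify $F$ into a function $\Phi$ that has positive drift at every state, for the diffusion and for the chain. The constants are chosen in the order $K,c_1,\zeta,\eta,s_*,\gamma,n_*$.

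Let $P_i$ be the transition operator for an update of coordinate $i$ with $n_j=n$. Write $s=s_i=\theta_i/\sqrt n$ for its step size and $R_i$ for its rejection probability. Put $N=n/(2\pi q^2)$, so that $Ns_i^2=u_i^2$. Since $|g_i|\le b+1$,
\begin{equation}\label{rej}
0\le1-\alpha\le Cs|Z|,\qquad R_i\le Cs,\qquad |E(\alpha Z)|\le Cs .
\end{equation}
We work at points $x$ that lie off the kinks and off the exceptional hyperplanes of $U$. The resulting bounds on $R_i$ and on the total drift of the chain extend to all $x$ by continuity.

\medskip\noindent\emph{Step 1: a penalty for extreme scales.} We may assume that the factors $\phi_l$ of $F$ have compact support in $(0,\infty)$. Put $\omega_i=h_i+h_i^{-2}\ge1$. Then $|\cL^0_iF|\le C\omega_i$. By continuity in $h$, which is uniform in $x$, we have $\cL^0F\ge c_0/2$ on a larger box $[a',b']^p$ with $0<a'<a$ and $b'>b$.

Choose a smooth $\Pi\ge0$ that vanishes on $[a,b]$, with $\Pi'<0$ on $(0,a)$ and $\Pi'>0$ on $(b,\infty)$. Let $\Pi(h)=1/h$ for small $h$, and $\Pi(h)=h$ for large $h$. Then
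\[
-\cL_i^0\Pi(h_i)=\delta(h_i-|v_i|)\Pi'(h_i)
\]
is nonnegative, and it is at least $c\,\omega_i$ when $h_i\notin[a',b']$. Put $G=F-K\sum_i\Pi(h_i)$ and $\Lambda_i=\cL_i^0G$. For each sufficiently large $K$ there is a $c_1>0$ such that
\begin{equation}\label{Lam}
\sum_i\Lambda_i\ge4c_1\sum_i\omega_i,\qquad \Lambda_i\ge4c_1\omega_i-C .
\end{equation}
For $\zeta,\eta\in(0,1]$ define
\[
J(x)=\sum_{\ell\in\cH}J_\eta(\ell\cdot x),\qquad \Phi=G+\zeta J .
\]
Note that $\Phi\le C(1+|x|)$.

\medskip\noindent\emph{Step 2: large steps.} Let $s_*\in(0,1)$, and suppose that $s>s_*$. By convexity, $U_0$ increases with slope at least $a$ along one of the two half-lines $x\pm r\bfe_i$, $r\ge0$. Along this half-line $U-U_0$ changes by at most $\gamma r+C\gamma$. If $\gamma$ is small in terms of $s_*$, then $U$ increases by at least $ar/2$ for $r\ge s_*$. Hence
\begin{equation}\label{rejlow}
R_i\ge c\min\{1,s\},
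\end{equation}
where $c$ does not depend on $s_*$.

If $n$ is large, then $h_i=1/(s\sqrt N)$ is so small that, before and after the step, $\Phi$ depends on $h_i$ only through the term $-K/h_i$. The expected change of $1/h_i$ is
\[
s\sqrt N\Bigl(e^{q/n}\bigl(1-R_i(1-e^{-1/\sqrt n})\bigr)-1\Bigr)\le-\frac{s\sqrt N R_i}{2\sqrt n}\le-c\min\{s,s^2\}.
\]
The rest of $\Phi$ is Lipschitz and semiconvex in $x$, with constants that do not depend on $K$, $\zeta$ or $\eta$. By (\ref{rej}) its expected change is at least $-C\min\{s,s^2\}$. We can therefore fix $K$, independently of all later choices, so that (\ref{Lam}) holds and
\begin{equation}\label{big}
(P_i-1)\Phi\ge\min\{s_i,s_i^2\}\qquad\mbox{when }s_i>s_* .
\end{equation}

\medskip\noindent\emph{Step 3: small steps and the diffusion.} Let $\mathcal D_i$ stand either for $\cL_i$, or for $N(P_i-1)$ at a state with $s\le s_*$. Assume that $s_*\le\eta^2$ and $\gamma\le\eta/2$. We claim that, with $C$ independent of $\eta$,
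\begin{align}
\mathcal D_iJ&\ge u_i^2\bigl(\one_{\{d_i\le\eta\}}/(6\eta)-C\bigr),\label{e1}\\
|\mathcal D_iG-\Lambda_i|&\le C(1+u_i^2)+C(s_*+n^{-1/2})\,\omega_i,\label{e2}\\
|\mathcal D_iG-\Lambda_i|&\le C(\gamma+s_*/\eta+n^{-1/2})\,\omega_i\qquad\mbox{if }d_i>\eta.\label{e3}
\end{align}
For $\cL_i$ these follow from (\ref{gen}), (\ref{J}) and the bounds $|\partial_iG|\le C$ and $|\partial_{h_i}G|\le C(1+u_i^2)$. For the chain, (\ref{e1}) follows from Taylor's formula, (\ref{J}) and (\ref{rej}).

To treat $G$ for the chain, note that its first two derivatives in $\log\theta_i$ are $O(u_i+h_i)$, and that its mixed derivative in $x_i$ and $\log\theta_i$ is bounded. The increment of $\log\theta_i$ is $q/n-(1-\xi)/\sqrt n$, and $x$ moves only if $\xi=1$. Expanding in $\log\theta_i$ and using (\ref{rej}), we find
\begin{align*}
N(P_i-1)G={}&N\,E\bigl[\alpha\,\bigl(G(x+sZ\bfe_i,h)-G(x,h)\bigr)\bigr]\\
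&+\delta\Bigl(\frac{R_i}{\kappa s}-h_i\Bigr)\partial_{h_i}G+O(s+n^{-1/2})\,\omega_i .
\end{align*}
The first term is $O(u_i^2)$, by (\ref{rej}) and because $\nabla_xG$ is Lipschitz. Also $R_i/s$ is bounded. This proves (\ref{e2}).

If $d_i>\eta$, then for all $Z$
\begin{align*}
1-\alpha&=(v_isZ)_++O(\gamma s|Z|+s^2Z^2/\eta),\\
G(x+sZ\bfe_i,h)-G(x,h)&=sZ\,\partial_iG+\tfrac12s^2Z^2\,\partial_{ii}G+O(s^3|Z|^3/\eta).
\end{align*}
Indeed, for $s|Z|\le\eta/2$ the proposed segment stays in $\{d_i>\gamma\}$. For $s|Z|>\eta/2$ the Lipschitz bounds on $U$ and $\nabla_xG$ suffice. Since $E[Z(v_iZ)_+]=v_i/2$ and $E(v_iZ)_+=\kappa|v_i|$, we obtain (\ref{e3}).

Now choose $\zeta$ with $C\zeta\le c_1$. Next choose $\eta$ so that
\[
C(1+u^2)\le \frac{c_1}u+\frac{\zeta u^2}{6\eta}\qquad\mbox{for all }u>0 .
\]
Finally choose $s_*$, $\gamma$ and $1/n_*$ so small that the remaining errors in (\ref{e2}) and (\ref{e3}) are at most $c_1\omega_i$ for $n\ge n_*$. Using (\ref{e2}) when $d_i\le\eta$ and (\ref{e3}) otherwise, we get
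\begin{equation}\label{small}
\mathcal D_i\Phi\ge\Lambda_i-3c_1\omega_i .
\end{equation}

\medskip\noindent\emph{Step 4: escape of the diffusion.} By (\ref{Lam}) and (\ref{small}), $\cL\Phi\ge c_1\sum_i\omega_i$. Thus $Q_t=\int_0^t\cL\Phi\ge c_1t$. The martingale part of $\Phi$ has quadratic variation at most $CQ_t$, so it is $o(Q_t)$ almost surely. Hence $\Phi/Q_t\to1$. Since $\Phi\le C(1+|x|)$, we conclude that $\liminf|X_t|/t>0$.

\medskip\noindent\emph{Step 5: escape of the chain.} Start from the first $j$ with $n_j\ge n_*$. Let $\Delta_j$ be the conditional mean of the increment of $\Phi$ at step $j$. Then, after increasing $n_*$ if necessary,
\begin{equation}\label{Del}
\Delta_j\ge c\sum_i\bigl(\min\{s_i,s_i^2\}+h_i/n_j\bigr)\ge c/n_j .
\end{equation}
If all $s_i\le s_*$, this follows from (\ref{small}) and the first bound in (\ref{Lam}). Otherwise we use the second bound in (\ref{Lam}) for the small coordinates. This costs $O(1/n_j)$, which is absorbed by (\ref{big}) for any large coordinate.

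The increment of $\Phi$ is at most $Cs_i|Z|+C(u_i+h_i)|q/n_j-(1-\xi)/\sqrt{n_j}|$ in absolute value. By (\ref{rej}) and (\ref{Del}), its conditional second moment is at most
\begin{equation}\label{var}
C\sum_i\Bigl(s_i^2+\frac{h_i}{n_j}+\frac{h_i^2}{n_j^2}\Bigr)\le C\bigl(1+\max_is_i\bigr)\Delta_j+C\sum_i\frac{h_i^2}{n_j^2}.
\end{equation}

The bounds (\ref{rej}) and (\ref{rejlow}) give, respectively,
\[
P_ih_i^4\le(1-c/n)h_i^4+C/n,\qquad P_is_i^4\le(1-c/n)s_i^4+C/n .
\]
Increasing $n$ only decreases $s_i$. Therefore $E(h_i^4+s_i^4)$ is bounded in $j$. Apply the Borel--Cantelli lemma at the first steps at which $t_j$ passes $1,2,3,\dots$. Between two such steps $s_i$ grows at most by the factor $e^{2pq}$. It follows that $\max_is_i=O(\sqrt{1+t_j})$ almost surely.

Put $Q_j=1+\sum_{l\le j}\Delta_l$, so that $Q_j\ge c(1+t_j)$ for large $j$. The series
\[
\sum_j\frac{\Delta_j}{Q_j^{3/2}}\qquad\mbox{and}\qquad\sum_j\frac{Eh_i^2}{n_j^2(1+t_j)^2}
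\]
both converge. So the quantities (\ref{var}), divided by $Q_j^2$, are almost surely summable. By the martingale strong law \cite[Theorem 2.18]{HH}, a martingale is $o(Q_j)$ when $Q_j\uparrow\infty$ is predictable and its conditional variances divided by $Q_j^2$ are summable. Hence $\Phi/Q_j\to1$, and $\liminf|X_j|/t_j>0$ almost surely. \qed

\section{Multi-dimensional target distribution}\label{multsec}

The planar escape needs a small $q$, because it works by reversing the restoring force. For $p\ge3$, adaptation can drive the sampler along a ridge on which there is no force at all. Put $y=\sum_ix_i$ and
\begin{equation}\label{atlas}
U_0(x)=p\max_ix_i-y .
\end{equation}
The Langevin diffusion for $U_0$ is, up to a reflection, an Atlas model \cite{BFK}. The function $U_0$ is constant along the diagonal, but arbitrarily small convex perturbations of it define proper log-concave targets.

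\begin{thm}\label{multi}
Let $p\ge3$ and $q>0$. There is a $\gamma>0$ such that every $U$ that is $\gamma$-close to (\ref{atlas}) has the escape property. In particular, there is a real-analytic log-concave probability density on $\mR^p$, with bounded and Lipschitz score, whose potential has the escape property.
\end{thm}

\noindent\textbf{Proof.}
The kinks are the hyperplanes $\{x_i=x_l\}$. Off the kinks, $v_i=p-1$ for the largest coordinate and $v_i=-1$ for the others. Thus $a=1$, $b=p-1$ and $\sum_iv_i=0$. Because $v_i$ takes only two values, $|v_i|$ is an affine function of $v_i$:
\[
|v_i|=\bar h+m\,v_i,\qquad\mbox{where }\ \bar h=\frac{2(p-1)}p,\quad m=\frac{p-2}p>0 .
\]
Define
\[
F^{(1)}=y-\frac1{2m\delta}\sum_i\Bigl(\frac1{h_i}+\frac{h_i}{\bar h^2}\Bigr).
\]
Then
\begin{align}
\cL^0F^{(1)}&=-\sum_i\frac{v_i}{2h_i^2}+\frac1{2m}\sum_i\bigl(mv_i+\bar h-h_i\bigr)\bigl(h_i^{-2}-\bar h^{-2}\bigr)\nonumber\\
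&=\frac1{2m}\sum_i\frac{(h_i-\bar h)^2(h_i+\bar h)}{\bar h^2h_i^2}.\label{square}
\end{align}
This is nonnegative for every $\delta$, and it vanishes only at $h^*=(\bar h,\dots,\bar h)$.

To obtain a positive drift at $h^*$ as well, let $z_i=x_i-y/p$ and $\langle z\rangle=\sqrt{1+|z|^2}$, and put
\[
F^{(2)}=\sum_i(h_i-\bar h)\frac{z_i}{\langle z\rangle}-\frac{r_2}{\langle z\rangle}.
\]
Since $v\cdot z=U_0(x)$, at $h=h^*$ we have
\[
\cL^0F^{(2)}=\delta m\,\frac{U_0(x)}{\langle z\rangle}+\frac{r_2}{2\bar h^2}\,(\Delta-v\cdot\nabla)\Bigl(-\frac1{\langle z\rangle}\Bigr).
\]
Here $U_0=p\max_iz_i\ge c|z|$. The function $(\Delta-v\cdot\nabla)(-1/\langle z\rangle)$ is bounded, and it tends to $p-1$ as $z\to0$. For small $r_2>0$ we therefore have $\cL^0F^{(2)}\ge c$ at $h^*$, uniformly in $x$.

By continuity the bound $\cL^0F^{(2)}\ge c/2$ holds in a neighbourhood of $h^*$. On the rest of $[a,b]^p$, the expression (\ref{square}) is bounded below by a positive constant and $\cL^0F^{(2)}$ is bounded. For small $r_1>0$, the admissible function $F=F^{(1)}+r_1F^{(2)}$ thus satisfies the hypothesis of Proposition \ref{crit}.

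For the last assertion, take
\begin{equation}\label{soft}
U(x)=pr\log\sum_ie^{x_i/r}-y+r\sqrt{1+y^2},\qquad 0<r\le1 .
\end{equation}
This function is convex and analytic, with bounded gradient and Hessian. It satisfies $U\ge U_0+r|y|$, so $e^{-U}$ is integrable. We have $|g_i|\le p$ everywhere, and $|g_i-v_i|\le p^2e^{-\gamma/r}+r$ where $d_i>\gamma$. Hence $U$ is $\gamma$-close to $U_0$ for small $r$. \qed

\section{Examples}\label{ex}

\emph{Normal targets.} With $V(z)=z^2/2$ and $W(Y)=Y^2/2$, the target (\ref{ridge}) is bivariate Normal with correlation $(1-\eps^2)/(1+\eps^2)$. When $\beta>0$, the limit (\ref{limit}) has stationary variance $1/\beta$, which exceeds the correct value $1$. For all sufficiently small $q$ we have $\beta<0$, and the limit moves away from the mode exponentially fast.

\medskip\noindent\emph{A numerical value.} Take $V(z)=|z|$ and $q=0.5$, a value used in the simulations of \cite{BB}. Then (\ref{betaL}) gives $\beta\approx0.595$. A Normal marginal along the ridge has its variance inflated by about $68\%$ in the limit.

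\medskip\noindent\emph{A smooth planar target.} The potential $\sqrt{r^2+(x_1-x_2)^2}+\eps\sqrt{r^2+(x_1+x_2)^2}$ is $\gamma$-close to that of Theorem \ref{laplace} when $r$ is small. So for every $q<1/(4\pi)$, escape already occurs for an analytic log-concave target in the plane.

\medskip\noindent\emph{A hierarchical model.} Let $x_i=L-\mathcal E_i$ for $1\le i\le p$, where the $\mathcal E_i$ are independent standard exponential variables and $L$ is an independent location with Laplace density $\varphi$ of rate $\gamma$. The density of $x$ is
\[
e^{-U_0(x)}\int_0^\infty e^{-pr}\varphi\bigl(\max_ix_i+r\bigr)\,dr,
\]
with $U_0$ as in (\ref{atlas}). The logarithm of the integral is $\gamma$-Lipschitz in $\max_ix_i$. By Theorem \ref{multi}, for every $p\ge3$ and every $q$ the sampler escapes from this model once the law of $L$ is diffuse enough.

\section{Conclusion}\label{concl}

A common scale changes only the clock of the Langevin diffusion, whereas separate scales change the direction in which it travels. In the plane this alters the temperature along a ridge, by a factor that is explicit for Laplace targets. In higher dimensions it produces, for every value of the tuning constant, a drift strong enough to carry the sampler out of a log-concave target.

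All our results concern the regime of \cite{BB}, in which the benchmark acceptance rate is close to one. They make no claim about a fixed benchmark, such as $0.44$, combined with diminishing gain. The stable half of Theorem \ref{laplace} is proved for the diffusion only, and the critical value $q=1/(4\pi)$ is not settled. We also do not know whether a single large value of $q$ is stable for all log-concave targets in the plane.

\end{document}
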